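\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{{\bf x}}
\newcommand{\w}{{\bf w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\title{Efficient AUC Maximization from Biased Positive-unlabeled Data with Coarse Confidence:\\ A Sharp Statistical Query Threshold for Single-index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AUC risk can be rewritten in terms of selection-biased positive data, their confidence values, and unlabeled data.
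The existing finite-sample guarantee for this approach needs a uniformly accurate estimate of the labeling probability and gives no running time.
We determine how much confidence makes the problem tractable when the posterior is an unknown monotone $(1/\gamma)$-Lipschitz function of a norm-bounded linear or kernel score.
The confidence may be noisy, miscalibrated, and coarse. We assume that its conditional mean is monotone in the score, and that no narrow range of this mean holds more than a fraction $\rho$ of the positives.
For any input distribution, a fixed class-prior, and any propensity score that varies by a bounded factor, we obtain excess AUC risk $O(\rho\log(2/(\gamma\rho)))$ at a polynomial, dimension-free cost.
The method has no model of the propensity score; it only balances moments within strata.
For statistical query algorithms in high dimension and $\rho\ge\gamma$, we prove a matching lower bound, even with exactly calibrated confidence and an arbitrarily slight fixed bias.
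Such algorithms can therefore reach every constant accuracy at cost ${\rm poly}(1/\gamma)$ if and only if $\rho=O(1/\log(1/\gamma))$.
For a scale with equally frequent levels, on the order of $\log(1/\gamma)$ levels are necessary and sufficient.
\end{abstract}

\section{Introduction}

In imbalanced classification, the usual target is the area under the receiver operating characteristic curve (AUC), and often only positive and unlabeled (PU) data are available.
The labeled positives are rarely representative, because the chance that a positive is labeled depends on its features.
This is the {\it selected at random} (SAR) setting.

\citet{kumagai} proposed to correct this bias with a {\it confidence} value attached to each labeled positive.
They weight each positive by its confidence divided by its labeling probability $u(\x)$, and show that the population objective gives the Bayes-optimal ranking whenever the confidence is a strictly increasing function of the posterior.
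The appeal of this result is that it leaves the labeling mechanism unrestricted apart from positivity.

Two questions remain before it yields a learning algorithm with the same property.
First, $u$ is as complicated as the labeling mechanism, yet their excess-risk bound assumes that $u$ has been estimated uniformly well. Can one learn efficiently without doing so?
Second, several sources of confidence that motivate the setting, such as clinical rating scales and alert severities, have few levels and are not strictly increasing. How fine must the confidence be?

We answer both questions for {\it single-index} posteriors $g(\langle\w,\x\rangle)$, where $\x$ and $\w$ lie in the unit ball of a Hilbert space and $g$ is unknown, nondecreasing, and $(1/\gamma)$-Lipschitz.
This model contains kernel logistic regression and kernel classifiers with margin $\gamma$.
The mean confidence is any nondecreasing function of $\langle\w,\x\rangle$. Its {\it resolution} $\rho$ is, roughly, the largest fraction of the positives that share one confidence level.
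With the class-prior and the range of the propensity score fixed, our results are as follows.
\begin{itemize}
\item A polynomial-time method attains excess AUC risk $O(\rho\log(2/(\gamma\rho)))$ under every input distribution (Theorem~\ref{thm:upper}). The propensity score can be any measurable function within its range.
\item For $\rho\ge\gamma$ and dimension up to $1/\gamma$, every statistical query (SQ) algorithm of polynomial cost has worst-case excess risk $\Omega(\min\{1,\rho\log(1/\gamma)\})$ (Theorem~\ref{thm:lower}). The hard instances have exactly calibrated confidence and are easy given unlimited computation.
\item The threshold is sharp in this regime. Every constant accuracy is attainable at polynomial SQ cost exactly when $\rho\log(1/\gamma)$ stays bounded (Corollary~\ref{cor}).
\end{itemize}
We also show that improving the rate for all bias ranges by any algorithm of fixed polynomial running time would yield a breakthrough for learning juntas, and that the dimension-free guarantee is impossible without unlabeled data.

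The logarithm has a simple origin.
The confidence cannot locate the negatives in regions where no positive is ever observed.
Comparing moments of labeled and unlabeled data can locate them, but only if the scores of the labeled data have a small multiplicative spread.
The confidence supplies this by splitting the positives into groups.
There are about $\log(1/\gamma)$ multiplicative scales, and the hard instances spend one confidence level on each.

\section{Related Work}

AUC maximization from PU data was first studied for unbiased positives \citep{sakai}, as was learning from positive-confidence \citep{ishida}.
Methods for the SAR setting usually restrict the form of the propensity score \citep{bekker,kato}.
\citet{coudray} give risk bounds when it is known.
\citet{mansouri} bound the sample complexity for noiseless classes when it is unknown, using a combinatorial minimization with no efficiency guarantee.
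To our knowledge, no polynomial-time guarantee or computational lower bound in terms of the confidence was known for the setting of \citet{kumagai}.

With full supervision, Lipschitz single-index models are efficiently learnable \citep{kalai,kakade,gollakota}.
Our balancing step is the multicalibration procedure of \citet{hebert}.
Stratifying until covariates are balanced, and trimming regions of poor overlap, come from causal inference \citep{rosenbaum,crump}.
\citet{kim} showed that multicalibration competes with propensity weighting over a given class of propensity models, and \citet{futami} studied multicalibration under weak supervision.
\citet{goel} control polynomial moments to handle covariate shift for structured training marginals such as the Gaussian.
Our contribution on this side is the analysis showing that balance suffices for arbitrary propensity scores and input distributions, with the optimal dependence on the resolution.

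Biased PU learning of a halfspace is learning with one-sided Massart noise.
Massart halfspaces are known to be hard to learn \citep{chen,dk,nasser,dkmr}, and hardness of our problem {\it without} confidence is essentially contained in these constructions.
From \citet{daniely} and \citet{dk} we borrow the idea of linearizing a polynomial whose degree is far below the number of matched moments.
We add an embedding across scales that preserves hardness when the exact posterior of every labeled positive is revealed.

\citet{kane} showed that comparisons between examples allow halfspace labels to be inferred, at a cost of order $d\log(1/\gamma)$ up to logarithmic factors, and that the dependence on the dimension $d$ is unavoidable.
Our threshold is dimension-free because we use the distribution of the unlabeled data.

\section{Preliminaries}

Let $(\x,y)$ be a random instance and its label $y\in\{0,1\}$.
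Write $\eta(\x):=p(y=1|\x)$ and $\pi:=p(y=1)\in(0,1)$.
Let $\ell_{01}(a)$ equal $1$, $1/2$, and $0$ for $a<0$, $a=0$, and $a>0$, respectively.
For a score function $s$ and independent draws $\x,\x'$ from the marginal distribution,
\[
1-{\rm AUC}(s)=\frac{\E[\eta(\x)(1-\eta(\x'))\,\ell_{01}(s(\x)-s(\x'))]}{\pi(1-\pi)}.
\]
Symmetrizing in $\x,\x'$ shows that $\eta$ is an optimal score and that the excess AUC risk is
\begin{align}
\label{eq:excess}
\cE(s):={\rm AUC}(\eta)-{\rm AUC}(s)=\frac{\E[(\eta(\x)-\eta(\x'))_+\,\ell_{01}(s(\x)-s(\x'))]}{\pi(1-\pi)}.
\end{align}

An {\it SQ algorithm} \citep{kearns} accesses the data only by submitting $[-1,1]$-valued functions of an observation.
For each function, an oracle returns its expectation up to an additive {\it tolerance}.
Queries may be adaptive and randomized.
We write $I_A$ for the indicator of $A$, and logarithms are natural.

\section{Proposed Method}

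\subsection{Problem Formulation}

We use the one-sample scenario of \citet{kumagai}.
A variable $o\in\{0,1\}$ indicates whether an instance is labeled, and negatives are never labeled.
The propensity score is $e(\x):=p(o=1|\x,y=1)$, so the labeling probability is $u(\x):=p(o=1|\x)=e(\x)\eta(\x)$.
We observe independent copies of $(\x,o,r)$, where $r\in[0,1]$ is the confidence if $o=1$, and $r=0$ otherwise.
Instances lie in the unit ball of a separable real Hilbert space.
The following assumptions have parameters $\gamma,\rho,\Delta,e_0\in(0,1]$, $\Gamma\ge1$, and $\delta\ge0$.

\begin{description}
\item[(A1) Posterior.] $\eta(\x)=g(z)$ with $z:=\langle\w,\x\rangle$ and $\|\w\|\le1$, where $g:\R\to[0,1]$ is nondecreasing and $(1/\gamma)$-Lipschitz.
\item[(A2) Confidence.] $\E[r|\x,o=1]=h(z)$ for a nondecreasing $h:[-1,1]\to[0,1]$, and
\[
\Pr(|h(z)-v|\le2\Delta\mid y=1)\le\rho\quad\text{for every }v\in\R.
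\]
\item[(A3) Selection.] $e(\x)\le\Gamma e_0$ everywhere, and $\cN:=\{\x:\eta(\x)>0,\ e(\x)<e_0\}$ has probability at most $\delta$.
\end{description}
The learner knows none of $\w$, $g$, $h$, and $e$.

A noiseless monotone scale with values $1/K,2/K,\dots,1$ satisfies (A2) with $\Delta=1/(5K)$ and with $\rho$ equal to the share of its most frequent level among the positives.
If $h(z)$ has no atoms among the positives, then every $\rho>0$ is admissible for some $\Delta$.
Only the conditional mean of $r$ is restricted, so $r$ may be as noisy as a single additional vote.

The main case of (A3) is $\delta=0$, in which $e$ varies by a factor of at most $\Gamma$.
Under the positivity condition of \citet{kumagai} alone, (A3) holds with $\Gamma=1/e_0$ and with $\delta\to0$ as $e_0\to0$.

\subsection{AUC Maximization with Balanced Strata}

Fix an even integer $t\ge2$ and let $\phi(\x):=(1,\x,\x^{\otimes2},\dots,\x^{\otimes t})$.
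Then $\langle\phi(\x),\phi(\x')\rangle=\sum_{j=0}^t\langle\x,\x'\rangle^j$ and $\|\phi(\x)\|^2\le t+1$.
A {\it stratification} is a finite partition of the input space into strata $S$, each carrying two numbers $u_S,m_S\in[0,1]$.
We call it {\it $\sigma$-balanced} if
\begin{align}
\label{eq:balance}
\sum_S\big\|\E[I_S\,(o-u_S)\phi(\x)]\big\|\le\sigma,
\qquad
\sum_S\big\|\E[I_S\,o\,(r-m_S)\phi(\x)]\big\|\le\sigma.
\end{align}
Thus, within a stratum, neither being labeled nor the confidence is noticeably correlated with low-degree functions of $\x$.
Balance does not imply that $u_S$ is close to $u(\x)$, which may oscillate wildly inside $S$.

Let $F(v)$ be the probability that an instance is labeled and lies in a stratum with $m_S\le v$, and let $\hat F$ estimate $F$ within $\sigma$ at every $m_S$.
For $\x\in S$, our score is
\begin{align}
\label{eq:score}
\hat s(\x):=
\begin{cases}
m_S&\text{if }u_S\ge\hat F(m_S)/(4\Gamma),\\
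-1&\text{otherwise.}
\end{cases}
\end{align}
Strata in the second case are called {\it trimmed}.
They contain too few labeled instances to deserve the rank that their confidence suggests.
Algorithm~\ref{alg} gives the full procedure.

\begin{algorithm}[t]
\caption{Balancing and trimming}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observations $(\x,o,r)$, degree $t$, accuracy $\sigma$, and bias bound $\Gamma$
\STATE Set $M:=\lceil2\sqrt{t+1}/\sigma\rceil$, $\zeta:=\sigma/(10(M+1)^2)$, and $f_1=f_2:=0$
\REPEAT
\STATE Form strata by the value of $(u_S,m_S):=(\lfloor Mf_1(\x)\rfloor/M,\ \lfloor Mf_2(\x)\rfloor/M)$
\STATE On fresh data, compute sample means $\hat v_{i,S}$ that estimate $v_{1,S}:=\E[I_S(o-f_1)\phi]$ and $v_{2,S}:=\E[I_S\,o(r-f_2)\phi]$ within $\zeta$ in norm
\STATE If $\|\hat v_{i,S}\|>4\zeta$ for some $(i,S)$, take one such pair, add $I_S\langle\hat v_{i,S},\phi\rangle/(t+1)$ to $f_i$, and clip $f_i$ to $[0,1]$
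\UNTIL{no update was made, or more than $(t+1)/(4\zeta^2)$ updates have been made in total}
\STATE Estimate $F$ on fresh data and return $\hat s$ in Eq.~\eqref{eq:score}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Assume {\rm(A1)--(A3)}. Let $t\ge2$ be even, $\lambda:=\gamma\pi\rho$, and $0<\sigma\le\frac13(e_0\Delta)^2(\lambda/2)^{t+4}$.
For every $\sigma$-balanced stratification, the score in Eq.~\eqref{eq:score} satisfies
\begin{align}
\label{eq:main}
\cE(\hat s)\le\frac{90\,\Gamma^2\rho}{1-\pi}\left(1+\frac{\log(2/\lambda)}{\log t}\right)+\frac{3\delta}{\pi(1-\pi)}.
\end{align}
With probability at least $1-\nu$, Algorithm~\ref{alg} returns such a score using ${\rm poly}(t,1/\sigma,1/\nu)$ observations, arithmetic operations, and kernel evaluations.
In $\R^d$, it can be run as an SQ algorithm whose number of queries and inverse tolerance are ${\rm poly}((d+1)^t,1/\sigma)$.
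\end{theorem}

The proof is given in Section~\ref{app:upper}.
For $t=2$, the cost is a fixed polynomial in $1/(\gamma\pi\rho\Delta e_0\nu)$, independent of the dimension.
A larger constant $t$ keeps the cost polynomial and makes the coefficient of the logarithm as small as desired.
If $h(z)$ has no atoms among the positives, then positivity of $e$ suffices for any accuracy: first take $e_0$ small with $\Gamma=1/e_0$, and then take $\rho$ small.

\section{Lower Bounds}

\subsection{The Threshold for Statistical Query Algorithms}

For $0<\gamma\le\rho\le1$ and $\Gamma>1$, let $\cP(\gamma,\rho,\Gamma)$ be the class of problems in $\R^d$, $d\le1/\gamma$, that satisfy (A1)--(A3) with
\[
\pi\in[1/16,1/2],\qquad\Delta=\gamma/256,\qquad e_0=1/\Gamma,\qquad\delta=0.
\]
We say that an SQ algorithm has {\it exponent $T$} if it makes at most $\gamma^{-T}$ queries of tolerance $\gamma^T$.

\begin{theorem}
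\label{thm:lower}
For every $\Gamma>1$ there is $c_\Gamma>0$, and for every $T\ge1$ there are $c_{\Gamma,T},\gamma_0>0$, with the following property.
Let $\gamma\le\gamma_0$ and $\rho\in[\gamma,1]$.
For every SQ algorithm of exponent $T$, there are a problem in $\cP(\gamma,\rho,\Gamma)$ and a valid oracle on which its output $s$ satisfies
\[
\E\,\cE(s)\ge\min\{c_\Gamma,\ c_{\Gamma,T}\,\rho\log(1/\gamma)\}.
\]
This holds even if the marginal distribution of $\x$ is known and $r=\eta(\x)$ for every labeled instance.
\end{theorem}

The proof is given in Sections~\ref{app:embed} and~\ref{app:sq}.
The output $s$ may be any function.
The hard problems satisfy the assumptions under which \citet{kumagai} derive their exact risk identity, so that identity does not by itself give an efficient method.
Since $c_\Gamma$ does not depend on $T$, the two theorems combine into a dichotomy.

\begin{corollary}
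\label{cor}
Fix $\Gamma>1$ and a function $\rho=\rho(\gamma)\in[\gamma,1]$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\rho\log(1/\gamma)$ is bounded as $\gamma\to0$.
\item[(ii)] For every $\epsilon>0$ there is $T$ such that, for all small $\gamma$, an SQ algorithm of exponent $T$ has expected excess AUC risk at most $\epsilon$ throughout $\cP(\gamma,\rho,\Gamma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
On this class $\lambda\ge\gamma^2/16$. For fixed $t$, Algorithm~\ref{alg} therefore has a constant exponent, and its excess risk is at most $180\Gamma^2\rho\,(1+\log(32/\gamma^2)/\log t)$.
Under (i) we have $\rho\to0$, and a large enough $t$ gives (ii).
If (i) fails, then $\rho\log(1/\gamma)\to\infty$ along a sequence.
For every $T$, the bound of Theorem~\ref{thm:lower} eventually equals $c_\Gamma$ along it, so (ii) fails for $\epsilon<c_\Gamma$.
\end{proof}

\subsection{Arbitrary Algorithms and the Role of Unlabeled Data}

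A {\it $k$-junta} is a Boolean function of $n$ variables that depends on at most $k$ of them.
Learning $k$-juntas from uniform random examples in time $O_k(n^C)$, with $C$ independent of $k$, is a long-standing problem; known algorithms take time $n^{\Omega(k)}$ \citep[see][]{mossel}.
The next result is evidence that the logarithmic factor is not special to SQ algorithms.

\begin{theorem}
\label{thm:junta}
Fix $T\ge1$ and a polynomial-time computable $\rho=\rho(\gamma)\in[\gamma,1]$.
Suppose that for every $\Gamma>1$, a randomized algorithm with access to observations runs in time $O_\Gamma(\gamma^{-T})$, outputs a score that can be evaluated in that time, and has expected excess AUC risk $o(\min\{1,\rho\log(1/\gamma)\})$ uniformly over $\cP(\gamma,\rho,\Gamma)$ as $\gamma\to0$.
Then there is $C$ such that, for every $k$, $k$-juntas are learnable from uniform random examples in time $O_k(n^C)$.
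\end{theorem}

Finally, confidence cannot replace the unlabeled data in Theorem~\ref{thm:upper}.

\begin{proposition}
\label{prop:unlabeled}
Consider any learner that sees only $N$ labeled positives and their confidence.
There is a problem in dimension $48(N+1)+1$ on which its expected excess AUC risk is at least $1/6$, although {\rm(A1)} holds with $\gamma=1$, the propensity score is constant, and $r=\eta(\x)$ is uniform on $[0,1/2]$ among the positives.
\end{proposition}

The proofs are given in Sections~\ref{app:junta} and~\ref{app:unlabeled}.

\section{Conclusion}

For Lipschitz single-index posteriors and bounded selection bias, AUC maximization from PU data with monotone confidence does not require an accurate estimate of the labeling probability.
Balancing moments within strata suffices, and among SQ algorithms the quantity $\rho\log(1/\gamma)$ decides whether the problem is tractable.
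Our polynomials have large degree, and we make no claim about practical performance.
The constants in the upper and lower bounds depend on the allowed exponent and on $\Gamma$ in ways that do not match.
For algorithms outside the SQ model, Theorem~\ref{thm:junta} supports the rate, but the dichotomy at fixed $\Gamma$ remains open.

\appendix

\section{Theoretical Analysis of the Proposed Method}
\label{app:upper}

We first prove Eq.~\eqref{eq:main} for an arbitrary $\sigma$-balanced stratification, and then analyze the algorithm.
Write $\hat u(\x):=u_S$ and $\hat m(\x):=m_S$ for $\x\in S$.
Let $Q(A):=\E[uI_A]$ be the probability that an instance is labeled and lies in $A$, so that $F(v)=Q(\hat m\le v)$.
Define
\[
e_1:=\Gamma e_0,\qquad\tau:=\pi\rho,\qquad\omega:=e_1\tau,\qquad\xi:=\frac{\lambda\rho}{8},\qquad\beta:=\frac{2\sigma}{\xi\Delta},\qquad\Lambda:=\Big(\frac2\lambda\Big)^t.
\]
The total mass of $Q$ is at most $e_1\pi$, and $g$ changes by at most $\tau$ over a distance $\lambda$.
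By (A2) and (A3),
\begin{align}
\label{eq:res}
Q(|h(z)-v|\le2\Delta)\le\omega\quad\text{for every }v.
\end{align}
Since $\xi\ge\lambda^2/8$ and $e_0\lambda\le e_0\tau\le\omega$, the condition on $\sigma$ gives
\begin{align}
\label{eq:small}
\sigma\le\beta\le\frac{(e_0\lambda)^2\Delta}{3\Lambda}\le\frac{e_0\tau\Delta}{3\Lambda}\,\omega.
\end{align}

A polynomial $\sum_{j\le t}a_jz^j$ equals $\langle(a_j\w^{\otimes j})_j,\phi(\x)\rangle$.
Suppose that each stratum has a polynomial $\psi_S$ of degree at most $t$ whose coefficients have absolute sum at most $C$.
Then Eq.~\eqref{eq:balance} yields
\begin{align}
\label{eq:poly}
\Big|\sum_S\E[I_S(u-\hat u)\psi_S(z)]\Big|\le C\sigma,\qquad
\Big|\sum_S\E[I_S\,u\,(h(z)-\hat m)\psi_S(z)]\Big|\le C\sigma.
\end{align}

\subsection{Localization of the Labeled Data}

Extend $h$ by $0$ below $-1$ and by $1$ above $1$.
For $v\in[0,1]$, let $c(v):=\sup\{z\in[-1,1]:h(z)\le v\}$, with $\sup\emptyset:=-1$.
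Then $h\le v$ on $(-\infty,c(v))$ and $h\ge v$ on $(c(v),\infty)$.
Define the window
\[
J(v):=\{z\in[-1,1]:\ |z-c(v)|\le\xi\ \text{ or }\ |h(z)-v|\le\Delta\}.
\]
On either side of $c(v)$, both distances are nonincreasing as $z$ approaches $c(v)$. Hence $J(v)$ is an interval containing $c(v)$.
Moreover,
\begin{align}
\label{eq:window}
z\in J(v)\ \text{ and }\ \theta>z+\xi\quad\Longrightarrow\quad v\le h(\theta)+\Delta.
\end{align}
Indeed, either $c(v)\le z+\xi<\theta$ and $v\le h(\theta)$, or $v\le h(z)+\Delta\le h(\theta)+\Delta$.

Call $\x$ {\it stray} if $z\notin J(\hat m(\x))$, and let $\cB$ be the set of stray instances.
The product $(h(z)-\hat m)(z-c(\hat m))$ is nonnegative everywhere and exceeds $\xi\Delta$ on $\cB$.
Eq.~\eqref{eq:poly} with $\psi_S(z)=z-c(m_S)$ therefore gives
\begin{align}
\label{eq:stray}
Q(\cB)\le\beta.
\end{align}

\begin{lemma}
\label{lem:cut}
For every $\theta\in\R$,
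\[
Q(z>\theta+2\xi,\ \hat m\le h(\theta)+\Delta)\le3\omega,\qquad
Q(z<\theta-2\xi,\ \hat m\ge h(\theta)-\Delta)\le3\omega.
\]
\end{lemma}

\begin{proof}
We prove the first bound; the proof of the second is its mirror image.
Put $v:=h(\theta)$.
The part of the event on which $h(z)\le v+2\Delta$ has mass at most $\omega$ by Eq.~\eqref{eq:res}.
Let $G$ be the remaining part. On $G$ we have $h(z)-\hat m>\Delta$.
Let $A$ be the union of the strata with $m_S\le v+\Delta$ and $c(m_S)>\theta+\xi$.
Every instance of $G\setminus A$ is stray, so $Q(G\setminus A)\le\beta$.

On $A$ we have $c(\hat m)>\theta$, and hence $v\le\hat m\le v+\Delta$.
Take an instance of $A\setminus\cB$ with $h(z)<\hat m$.
Either $\hat m-h(z)\le\Delta$, or $|z-c(\hat m)|\le\xi$. In the latter case $z>\theta$, so $h(z)\ge v\ge\hat m-\Delta$.
In both cases, $\hat m-h(z)\le\Delta$ and $|h(z)-v|\le\Delta$.
Eqs.~\eqref{eq:res} and~\eqref{eq:stray} give $\E[uI_A(\hat m-h(z))_+]\le\Delta\omega+\beta$.
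By Eq.~\eqref{eq:poly} with $\psi_S\in\{0,1\}$,
\[
\Delta\,Q(G\cap A)\le\E[uI_A(h(z)-\hat m)_+]\le\Delta\omega+\beta+\sigma.
\]
The total mass is at most $2\omega+3\beta/\Delta\le3\omega$ by Eq.~\eqref{eq:small}.
\end{proof}

\subsection{Localization of the Unlabeled Data}

Eq.~\eqref{eq:stray} says nothing about stray instances that are never labeled.
The next lemma controls them and is the source of the logarithm.

\begin{lemma}
\label{lem:main}
$W:=\E[\hat u\,I_{\cB\setminus\cN}]\le12\,\omega\,(1+\log(2/\lambda)/\log t)$.
\end{lemma}

\begin{proof}
Outside $\cN$, an instance with $\eta>\tau$ has $u\ge e_0\tau$.
Such instances contribute at most $\beta/(e_0\tau)\le\omega$ to $W$.
If $g(-1)>\tau$, we are done.
Otherwise, let $a:=\max\{z\in[-1,1]:g(z)\le\tau\}$. It remains to bound $\E[\hat uI_{\{z\le a\}}]$.
Let $A_S\le B_S$ be the endpoints of $J(m_S)$. Call $S$ {\it low} if $A_S<a+\lambda$, and {\it high} otherwise.

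{\it Low strata.}
By Eq.~\eqref{eq:window}, every low stratum has $m_S\le h(a+\lambda+\xi)+\Delta$.
By Lemma~\ref{lem:cut}, their total $Q$-mass is at most
\[
3\omega+Q(z\le a+\lambda+3\xi)\le3\omega+e_1g(a+2\lambda)\le6\omega.
\]
By Eq.~\eqref{eq:poly}, the integral of $\hat u$ over them is at most $6\omega+\sigma\le7\omega$.

{\it High strata.}
Define
\[
\psi_S(z):=\Big(\frac{B_S-z}{B_S-a}\Big)^t,\qquad\ell_S:=\log\frac{B_S-a}{A_S-a}.
\]
The coefficients of $\psi_S$ have absolute sum at most $\Lambda$. Since $t$ is even, $0\le\psi_S\le\Lambda$ on $[-1,1]$.
Also, $\psi_S\ge1$ for $z\le a$, and on $J(m_S)$ we have
\[
\psi_S\le(1-\exp(-\ell_S))^t\le\frac{2\ell_S}{\log t}.
\]
The last inequality is trivial if $\ell_S\ge\frac12\log t$.
Otherwise, the middle term is at most $\ell_S(1-t^{-1/2})^{t-1}\le\ell_S/t$, because $(t-1)/\sqrt t\ge\log t$.
Eqs.~\eqref{eq:poly} and~\eqref{eq:stray} now give
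\begin{align}
\label{eq:high}
\sum_{S\text{ high}}\E[I_S\hat uI_{\{z\le a\}}]
\le\Lambda\sigma+\sum_{S\text{ high}}\E[I_Su\,\psi_S(z)]
\le\Lambda(\sigma+\beta)+\frac{2}{\log t}\sum_{S\text{ high}}Q(S)\ell_S,
\end{align}
where $\Lambda(\sigma+\beta)\le\omega$.
Since $\ell_S$ is the integral of $1/(\theta-a)$ over $J(m_S)$,
\[
\sum_{S\text{ high}}Q(S)\ell_S\le\int_{[a+\lambda,1]}Q\big(\{\x:\theta\in J(\hat m(\x))\}\big)\,\frac{d\theta}{\theta-a}.
\]
If $\theta\in J(\hat m(\x))$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $|\theta-c(\hat m(\x))|\le\xi$ or $|\theta-z|\le2\xi$.
\item[(b)] $|\hat m(\x)-h(\theta)|\le\Delta$ and $|z-\theta|>2\xi$.
\end{enumerate}
For each $\x$, case (a) covers a set of $\theta$ of length at most $6\xi$. It contributes at most $e_1\pi\cdot6\xi/\lambda\le\omega$ to the integral.
For each $\theta$, case (b) has $Q$-mass at most $6\omega$ by Lemma~\ref{lem:cut}. It contributes at most $6\omega\log(2/\lambda)$.
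As $2/\log t\le3$, the right side of Eq.~\eqref{eq:high} is at most $4\omega+12\omega\log(2/\lambda)/\log t$.
Adding the earlier contributions $\omega$ and $7\omega$ proves the lemma.
\end{proof}

\subsection{Proof of the Excess Risk Bound}

\begin{lemma}
\label{lem:trim}
The union $\cD$ of the trimmed strata satisfies $Q(\cD)\le13\omega+2W+e_0\pi\delta$.
\end{lemma}

\begin{proof}
Fix $\x\notin\cB\cup\cN$ and put $\theta:=z+2\xi$.
By Eq.~\eqref{eq:window}, $\hat m(\x)\le h(\theta)+\Delta$.
Lemma~\ref{lem:cut} gives $F(\hat m(\x))\le3\omega+e_1g(z+4\xi)\le4\omega+e_1\eta(\x)$. Hence
\begin{align}
\label{eq:rank}
\hat F(\hat m(\x))\le5\omega+\Gamma u(\x).
\end{align}
The strata with $\hat F(m_S)\le10\omega$ have total $Q$-mass at most $11\omega$, as is seen by evaluating $F$ at the largest $m_S$ among them.
Let $A$ be the union of the trimmed strata with $\hat F(m_S)>10\omega$.
On $A\setminus(\cB\cup\cN)$, Eq.~\eqref{eq:rank} and the trimming rule give $\Gamma u\ge\hat F(\hat m)/2\ge2\Gamma\hat u$.
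On all of $A$, we have $\hat u\le(e_1\pi+\sigma)/(4\Gamma)\le e_0\pi/2$.
Therefore,
\[
Q(A)\le\E[\hat uI_A]+\sigma\le\tfrac12Q(A)+W+\tfrac12e_0\pi\delta+\omega.
\]
Rearranging and adding $11\omega$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:main}]
Only pairs with $\hat s(\x)\le\hat s(\x')$ contribute to the numerator of Eq.~\eqref{eq:excess}.
Pairs with a member in $\cN$ contribute at most $2\delta$.
For the other pairs, $(\eta(\x)-\eta(\x'))_+\le u(\x)/e_0$.
Those with $\x\in\cD$ thus contribute at most $Q(\cD)/e_0$.
In every remaining pair, neither instance is trimmed and $\hat m(\x)\le\hat m(\x')$.

The remaining pairs with $\x'$ stray contribute at most
\[
\frac1{e_0}\E\big[F(\hat m(\x'))\,I_{\cB\setminus(\cN\cup\cD)}(\x')\big]\le\frac{4\Gamma W+\omega}{e_0},
\]
because $F(\hat m)\le4\Gamma\hat u+\sigma$ outside $\cD$.

Finally, fix a non-stray $\x'$, and put $z':=\langle\w,\x'\rangle$ and $\theta:=z'+2\xi$.
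By Eq.~\eqref{eq:window}, $\hat m(\x)\le\hat m(\x')\le h(\theta)+\Delta$.
By Lemma~\ref{lem:cut}, instances $\x$ with $z>z'+4\xi$ contribute at most $3\omega/e_0$.
All others satisfy $\eta(\x)-\eta(\x')\le\tau\le\omega/e_0$.

Summing these contributions and applying Lemma~\ref{lem:trim}, we obtain
\[
\pi(1-\pi)\,\cE(\hat s)\le3\delta+\frac{18\omega+6\Gamma W}{e_0}.
\]
Lemma~\ref{lem:main} and $\omega/e_0=\Gamma\pi\rho$ give Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Cost of the Algorithm}

Suppose that all estimates have the stated accuracy.
Consider the potential $\E[(o-f_1)^2]+\E[o(r-f_2)^2]\in[0,2]$, which clipping cannot increase.
Since $\|\phi\|^2\le t+1$, an update with estimate $\hat v$ of $v$ lowers the potential by at least
\[
\frac{2\langle v,\hat v\rangle-\|\hat v\|^2}{t+1}\ge\frac{\|\hat v\|(\|\hat v\|-2\zeta)}{t+1}\ge\frac{8\zeta^2}{t+1}.
\]
Hence there are at most $(t+1)/(4\zeta^2)$ updates, and the loop ends with $\|v_{i,S}\|\le5\zeta$ for all $i$ and $S$.
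There are at most $(M+1)^2$ strata, so $\sum_S\|v_{i,S}\|\le\sigma/2$.
Replacing $f_1$ by $u_S$, or $f_2$ by $m_S$, changes this sum by at most $\sqrt{t+1}/M\le\sigma/2$.
This proves Eq.~\eqref{eq:balance}.

Given the past, a sample mean over $N$ fresh observations has mean squared error at most $(t+1)/N$.
By Markov's inequality and a union bound, $N={\rm poly}(t,1/\sigma,1/\nu)$ makes all estimates, including those of $F$, accurate with probability $1-\nu$.
Each $\hat v_{i,S}$ is a combination of $N$ vectors $\phi(\x)$, so its norm and inner products need only kernel evaluations.
The functions $f_i$ are evaluated by replaying the updates.
In $\R^d$, $\phi$ has at most $(d+1)^t$ coordinates, each in $[-1,1]$. One query of tolerance $\zeta(d+1)^{-t/2}$ per coordinate gives each estimate.
This completes the proof of Theorem~\ref{thm:upper}.\qed

\section{Derivations of the Lower Bounds}

\subsection{Embedding One Problem at Many Scales}
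\label{app:embed}

A {\it gadget} consists of a random variable $b$ on a finite set, a map $\Phi$ from that set into the unit ball of $\R^{d_0}$ with $d_0+1\le1/\gamma$, a number $R\ge1$, and functions $q$ and $\varphi$ with the following properties.
\begin{itemize}
\item $\sqrt\gamma\,q(b)=\langle\w_0,\Phi(b)\rangle$ for some $\w_0$ with $\|\w_0\|\le1/2$.
\item $q(b)\in\{0\}\cup[1,R]$ and $\Pr(q(b)=0)\le1/2$.
\item $\varphi(b)=0$ if $q(b)=0$, and $\varphi(b)\in[1/\Gamma,1]$ otherwise.
\end{itemize}
Let $K$ be the largest integer with $(2R)^{K-1}\le\gamma^{-1/2}$. Then $K\le1/\gamma$ and
\begin{align}
\label{eq:mu}
\mu:=\min\Big\{\frac12,\frac{\rho K}{8}\Big\}\ge\min\Big\{\frac12,\frac{\rho\log(1/\gamma)}{16\log(2R)}\Big\}.
\end{align}
For $1\le j\le K$, put $\theta_j:=\gamma(2R)^{j-1}\le\sqrt\gamma$ and $\eta_j:=\frac14(1+\frac{j-1}{K})$.
Let $\w:=(1/2,\w_0)$.
Let $g$ equal $0$ on $(-\infty,0]$ and $\eta_j$ on $[\theta_j,R\theta_j]$, interpolate it linearly in between, and keep it constant beyond $R\theta_K$.
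The marginal distribution has two parts.
\begin{itemize}
\item With probability $\mu$, draw $b$ and a uniform $j$, and output the {\it hard} instance $\x_{j,b}:=(0,\theta_j\Phi(b)/\sqrt\gamma)$, with propensity score $\varphi(b)$. Here $z=\theta_jq(b)$, so $\eta=\eta_jI_{\{q(b)\ne0\}}$ and the labeling probability is $\eta_j\varphi(b)$.
\item Otherwise, draw $i$ uniformly from $\{1,\dots,n_0\}$, where $n_0:=\lceil2/\gamma\rceil$, and output the {\it easy} instance $\x_i:=(\frac\gamma2(1+i/n_0),{\bf0})$, with propensity score $1$. Here $\eta=(1+i/n_0)/16\in[1/16,1/8]$.
\end{itemize}
Every labeled instance has confidence $r=\eta(\x)$.

\begin{lemma}
\label{lem:embed}
This problem belongs to $\cP(\gamma,\rho,\Gamma)$.
For any score $s$, the function $G_s(b):=\E_{i,j}[\ell_{01}(s(\x_i)-s(\x_{j,b}))]$ satisfies
\[
\cE(s)\ge\frac\mu8\,\E_b\big|G_s(b)-I_{\{q(b)\ne0\}}\big|.
\]
\end{lemma}

\begin{proof}
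Each interpolation interval has length at least $\gamma$, so (A1) holds.
The construction also gives (A3) and $\pi\in[1/16,1/2]$.
Distinct values of $\eta$ are at least $\gamma/48>4\Delta$ apart.
Among the positives, each value $\eta_j$ has probability at most $8\mu/K\le\rho$, and each easy value has probability at most $2/n_0\le\gamma\le\rho$.
This gives (A2) with $h=g$.

In Eq.~\eqref{eq:excess}, keep only the pairs with one hard and one easy instance.
If $q(b)\ne0$, the hard instance has the larger posterior and the average loss is $1-G_s(b)$.
If $q(b)=0$, the easy instance has the larger posterior and the average loss is $G_s(b)$.
In both cases the posteriors differ by at least $1/16$.
The bound follows from $\mu(1-\mu)\ge\mu/2$ and $\pi(1-\pi)\le1/4$.
\end{proof}

\subsection{Proof of the Statistical Query Bound}
\label{app:sq}

We need a nearly constant propensity score that hides a set of negatives from all low-degree polynomials.
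We obtain it by duality from a large-sieve inequality in the style of \citet{donoho}.

\begin{lemma}
\label{lem:dual}
For every $\kappa\in(0,1)$ there is an integer $L\ge4$ such that the following holds for all large $k$.
Let $N\sim{\rm Bin}(k,1/2)$, $m:=\lfloor k^{2/3}\rfloor$, and $Z:=\{j\in L\Z:|j-k/2|\le\sqrt k\}$.
Then $1/(2L)\le\Pr(N\in Z)\le1/2$.
Moreover, there is $\psi:\{0,\dots,k\}\to\R$ with $\psi=-1$ on $Z$, $|\psi|\le\kappa$ off $Z$, and $\E[\psi(N)f(N)]=0$ for every polynomial $f$ of degree at most $m$.
\end{lemma}

\begin{proof}
In this proof only, $\pi$ denotes the circle constant.
Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
Its inverse Fourier transform $v(y):=\frac1{2\pi}\int\chi(\theta)\exp({\rm i}\theta y)\,d\theta$ decays rapidly, so $C_0:=\sup_y\sum_{j\in\Z}|v(j-y)|$ is finite.
Take $L\ge\max\{4,4C_0/\kappa\}$.
By the local central limit theorem, $L\Pr(N\in Z)$ tends to the standard normal measure of $[-2,2]$. This gives the first claim.

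Let $f$ have degree at most $m$, and put $P(j):=f(j)\Pr(N=j)$.
Write $N=\sum_{l=1}^k(1+b_l)/2$ with uniform signs $b_l$.
Then $f(N)$ is a combination of at most $(k+1)^m$ monomials $b_B:=\prod_{l\in B}b_l$ with $|B|\le m$.
Each coefficient has absolute value at most $\E|f(N)|=\|P\|_1$.
Also,
\[
|\E[b_B\exp(-{\rm i}\theta N)]|=|\sin(\theta/2)|^{|B|}\,|\cos(\theta/2)|^{k-|B|}.
\]
Hence the Fourier transform $\hat P(\theta)=\E[f(N)\exp(-{\rm i}\theta N)]$ satisfies
\[
|\hat P(\theta)|\le\epsilon_k\|P\|_1\quad\text{for }1/L\le|\theta|\le\pi,\qquad\epsilon_k:=(k+1)^m\cos^{k-m}\frac1{2L}.
\]
Note that $k\epsilon_k\to0$.
The sequence $V(j):=v(j/L)/L$ has Fourier transform $\chi(L\theta)$ on $[-\pi,\pi]$.
By Fourier inversion, $|P-P*V|\le\epsilon_k\|P\|_1$ pointwise.
By the definition of $C_0$, $\sum_{j\in L\Z}|(P*V)(j)|\le C_0\|P\|_1/L$.
For large $k$ we thus have $\sum_{j\in Z}|P(j)|\le\frac\kappa2\|P\|_1$, which implies
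\[
\big|\E[f(N)I_{\{N\in Z\}}]\big|\le\kappa\,\E\big[|f(N)|I_{\{N\notin Z\}}\big].
\]
So $f\mapsto\E[f(N)I_{\{N\in Z\}}]$ is a well-defined functional of norm at most $\kappa$ on a subspace of $L^1$ of the binomial measure restricted to the complement of $Z$.
By the Hahn--Banach theorem, it is represented by a function $\psi$ on that complement with $|\psi|\le\kappa$.
Setting $\psi:=-1$ on $Z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:dual} with $\kappa:=(\Gamma-1)/(\Gamma+1)$. Thus $L$ depends only on $\Gamma$.
Put $D:=2|Z|=O(\sqrt k)$, and fix $k$ so large that $m/(2D)\ge3T+1$.
Let $n:=\lfloor\gamma^{-1/(2D)}\rfloor-1$, which exceeds $k$ for small $\gamma$.

{\it The gadget.}
Let $b$ be uniform on $\{\pm1\}^n$.
A {\it secret} is a $k$-subset $A$ of $\{1,\dots,n\}$ together with signs $a\in\{\pm1\}^A$.
Define
\[
N(b):=|\{l\in A:b_l=a_l\}|,\qquad q(b):=\prod_{j\in Z}(N(b)-j)^2,\qquad\varphi(b):=\frac{1+\psi(N(b))}{1+\kappa}.
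\]
If $N(b)\in Z$, then $q(b)=\varphi(b)=0$.
Otherwise, $1\le q(b)\le R:=k^D$ and $1/\Gamma\le\varphi(b)\le1$.
Let $\Phi(b):=(b_B)_{|B|\le D}/\sqrt{d_0}$, where the number of monomials is $d_0\le(n+1)^D\le\gamma^{-1/2}$.
The polynomial $q$ has degree at most $D$, and by Parseval's identity its coefficient vector has norm at most $R$.
Thus $\|\w_0\|\le\sqrt{\gamma d_0}\,R\le\gamma^{1/4}R\le1/2$ for small $\gamma$, and we have a gadget.
The marginal distribution of $\x$ and the map $s\mapsto G_s$ do not depend on the secret.

{\it One query.}
Define a reference distribution of observations by labeling $\x_{j,b}$ with probability $\eta_j/(1+\kappa)$ and confidence $\eta_j$, and leaving the easy part unchanged.
It does not depend on the secret.
For a query $\Psi$, the true expectation minus the reference expectation equals $\E_b[H(b)\psi(N(b))]$, where
\[
H(b):=\frac{\mu}{1+\kappa}\,\E_j\big[\eta_j\big(\Psi(\x_{j,b},1,\eta_j)-\Psi(\x_{j,b},0,0)\big)\big]\in[-1,1].
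\]
For $B\subseteq A$, the conditional mean $\E[b_B|N(b)]$ is a polynomial in $N(b)$ of degree at most $|B|$.
By Lemma~\ref{lem:dual}, the Fourier--Walsh coefficients of $\psi(N(b))$ are therefore supported on the sets $B\subseteq A$ with $|B|>m$.
Since $|\psi|\le1$, the Cauchy--Schwarz inequality bounds the squared difference by $\sum_{B\subseteq A,|B|>m}(\E[Hb_B])^2$.
For a uniformly random secret, $\Pr(B\subseteq A)\le(k/n)^{|B|}$, so this sum has mean at most $(k/n)^m$.
Hence the reference expectation is a valid answer except with probability $\gamma^{-2T}(k/n)^m$.

{\it The algorithm.}
Fix its random bits and run it with the reference expectations as answers.
This determines at most $\gamma^{-T}$ queries and an output $s_0$, all independent of the secret.
Let the oracle return the reference expectation whenever that answer is valid.
The actual output then equals $s_0$ except with probability $\gamma^{-3T}(k/n)^m=O_k(\gamma)$, which is at most $1/(4L)$ for small $\gamma$.

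For each fixed $b$, the random signs make $N(b)$ binomial, while $G_{s_0}(b)\in[0,1]$ is fixed.
The mean of $|G_{s_0}(b)-I_{\{q(b)\ne0\}}|$ over the secret is therefore at least $\min\{\Pr(N\in Z),\Pr(N\notin Z)\}\ge1/(2L)$.
By Lemma~\ref{lem:embed}, the excess risk averaged over the secret and the random bits is at least $\mu/(32L)$.
Some secret attains this bound.
Eq.~\eqref{eq:mu} gives the theorem with $c_\Gamma=1/(64L)$ and $c_{\Gamma,T}=1/(512L\log(2R))$.
\end{proof}

The obstruction in this proof is computational.
The zero sets $\{q=0\}$ of all secrets have equal measure, and any two depend on at most $2k$ coordinates.
A wrong zero set is therefore refuted by a single observation with probability at least $\mu4^{-k}/(4\Gamma)$.
Exhaustive search over the at most $(2n)^k$ secrets recovers $\eta$ exactly, with high probability, from $O_{k,\Gamma}(\mu^{-1}\log n)$ observations.

\subsection{Proof of the Reduction from Juntas}
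\label{app:junta}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
Let $f:\{\pm1\}^n\to\{0,1\}$ be a nonconstant $k$-junta, with $n$ large in terms of $k$.
Let $a\in\{\pm1\}^A$ be an inclusion-minimal partial assignment that forces $f=0$.
Then $A$ is nonempty and contains only relevant variables.
Draw $a'\in\{-1,0,1\}^n$ uniformly.
With probability at least $3^{-k}$, it equals $a$ on $A$ and $0$ on the other relevant variables. Condition on such an $a'$.

Given an example $(v,f(v))$, set $b_l:=1$ if $v_l=a'_l$ and an independent fair coin lands heads, and set $b_l:=0$ otherwise.
Define
\[
q(b):=\sum_{l\in A}(1-b_l),\qquad\varphi(b):=\E[f(v)|b],\qquad\Phi(b):=\frac{(1,b)}{\sqrt{n+1}}.
\]
If $q(b)=0$, then $\varphi(b)=0$.
Suppose instead that $b_l=0$ for some $l\in A$.
By minimality, some assignment of the relevant variables agrees with $a$ on $A\setminus\{l\}$ and gives $f=1$.
Given $b$, the coordinates of $v$ are independent.
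The relevant coordinates at which $b$ equals $1$ already agree with this assignment, and every other coordinate takes each sign with probability at least $1/3$.
Hence $\varphi(b)\ge3^{-k}$.
Also, $\Pr(q(b)=0)=4^{-|A|}\in[4^{-k},1/4]$.
With $\gamma:=n^{-2}$ we have $\|\w_0\|\le2k\sqrt{\gamma(n+1)}\le1/2$.
Thus we have a gadget with $R=k$ and $\Gamma=3^k$.

We can sample the embedded problem: label $\x_{j,b}$ with probability $\eta_jf(v)$ and give it confidence $\eta_j$.
Run the assumed algorithm on these observations.
By Lemma~\ref{lem:embed}, Eq.~\eqref{eq:mu}, and Markov's inequality, its output satisfies $\E_b|G_s-I_{\{q\ne0\}}|\le4^{-k}/8$ with probability at least $1/2$ for large $n$.
In that case, $\E[(1-G_s(b))(b_l-\frac14)]$ is at least $\frac58\,4^{-k}$ for $l\in A$.
For $l\notin A$ it is at most $\frac18\,4^{-k}$, because $b_l$ is independent of $q(b)$ and has mean at most $1/4$.
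Estimating these $n$ expectations by sampling recovers $A$ with high probability.

Under any partial assignment, the mean of $f$ is either $0$ or at least $2^{-k}$.
So $O_k(1)$ examples suffice to test whether a candidate assignment of at most $k$ variables forces $f=0$ and is minimal.
After $O_k(1)$ repetitions with fresh $a'$, we obtain a verified relevant variable with any prescribed success probability that depends only on $k$.
As in \citet{mossel}, we then fix the variables found so far in every possible way, filter the examples accordingly, and repeat on a nonconstant restriction while one exists.
This finds all relevant variables, after which the truth table is read from $O_k(1)$ examples.
The total time is $O_k(n^{O(T)})$.
\end{proof}

\subsection{Proof of the Necessity of Unlabeled Data}
\label{app:unlabeled}

\begin{proof}[Proof of Proposition~\ref{prop:unlabeled}]
Let $d:=48(N+1)$, let ${\bf e}_1,\dots,{\bf e}_d$ be the standard basis of $\R^d$, and draw $i^*$ uniformly from $\{1,\dots,d\}$.
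An instance is $(v,{\bf e}_i)/\sqrt2$ with $v$ uniform on $[0,1]$.
Independently of $v$, the index $i$ equals $i^*$ with probability $1/2$ and is otherwise uniform on the remaining indices.
Take $\w:=(1,-{\bf e}_{i^*})/\sqrt2$, let $g$ clip its argument to $[0,1]$, and use a constant propensity score with $r=\eta(\x)$.
Then $\eta=0$ if $i=i^*$ and $\eta=v/2$ otherwise, so $\pi=1/8$.

In Eq.~\eqref{eq:excess}, keep only the pairs $\x=(v,{\bf e}_i)/\sqrt2$ with $i\ne i^*$ and $\x'=(v',{\bf e}_{i^*})/\sqrt2$.
This gives
\[
\E\,\cE(s)\ge\tfrac87\,\E[v\,\ell_{01}(s(\x)-s(\x'))].
\]
The joint law of the $N$ training indices, $i$, and $i^*$ is within total variation distance $(N+1)/d=1/48$ of independent uniform indices.
Under the latter law, $\x$ and $\x'$ are exchangeable given $s$, so the expectation on the right is at least $\frac12\E\min\{v,v'\}=1/6$.
Hence $\E\,\cE(s)\ge\frac87(\frac16-\frac1{48})=\frac16$, and some $i^*$ attains this bound.
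\end{proof}

\end{document}
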